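\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eq}{x^{\ast}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{Gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

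\begin{document}

\title[Boundary damping in Riemannian game dynamics]{Boundary Damping in Riemannian Game Dynamics:\\ Near-Convergence of Gradient Play in Generic\\ Finely Discretized Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient-like game dynamics are known to cycle in zero-sum games.
We show that, under projection-type dynamics, the cycles generically fade as the strategy sets become fine.
Fix two compact strategy sets without isolated points and a sequence of grids with vanishing mesh.
In a Baire-generic continuous zero-sum game, every orbit of the Euclidean projection dynamics on the $n$-th grid eventually consists of $\eps_n$-equilibria, where $\eps_n\to0$.
More generally, the long-run mean of the Nash gap vanishes with the mesh under all separable discontinuous Hessian dynamics, in every contractive game in which no equilibrium has an open set of best replies.
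A counterpart holds for plain projected gradient play with small steps.
These results come from an inequality that holds in every game: on average, play is nearly optimal whenever the strategies that die out can approximately replace the others.
Reinforcement learning does not have this property.
We also prove a conjecture of Mertikopoulos and Sandholm: with at least four strategies, every discontinuous Riemannian dynamic lets a strictly dominated strategy survive in some game.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Zero-sum games without pure equilibria are the standard example of games that gradient-like adjustment fails to solve.
Under the replicator dynamics, and under projected gradient ascent, average play approaches equilibrium while actual play keeps circling.
The usual remedies change the adjustment rule, by adding anticipation, regularization or a second time scale.

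\citet{MS18} place both dynamics in a single family, in which a population weighs the payoff gain from a displacement against a quadratic cost given by a Riemannian metric.
The family has two branches.
Under \emph{continuous} dynamics, such as the replicator dynamics, an unused strategy is never adopted.
Under \emph{discontinuous} dynamics, such as the projection dynamics, strategies may leave the population and come back.
When the metric is a Hessian, both branches conserve a Bregman divergence along interior orbits of a zero-sum game with an interior equilibrium.
They differ in their treatment of dominated strategies: continuous Hessian dynamics eliminate them, and the projection dynamics need not.

In this paper, we show that the re-entry of unused strategies has a second consequence.
When strategies have close substitutes, it damps the cycles.

The reason is easiest to see for the projection dynamics.
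An unused strategy enters as soon as its payoff exceeds a threshold, which is a Lagrange multiplier.
A strategy that stays unused must therefore be below the threshold at every instant, and not only on average.
The threshold, in turn, has the same time average as the population's mean payoff.
So if every strategy has a close substitute that stays unused, the best available payoff cannot exceed the mean payoff by much for long.
Theorem~\ref{thm:basic} makes this precise for every finite game and for a class of Hessian metrics that contains all separable ones.
In contractive games, which include zero-sum games, every strategy that is not a best reply to an equilibrium dies out, and this supplies the unused substitutes.

Our main results concern continuous games on compact strategy sets.
Say that a state has a \emph{plateau} if some population's best replies contain an open set.
When the strategy sets have no isolated points, plateaus are exceptional: any game is freed of them by a generic cost function.
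Polynomial zero-sum games on cubes have none as soon as each player has a strictly dominated strategy.
We measure disequilibrium by the Nash gap of the \emph{current} state, and we prove the following.

\begin{enumerate}
\item
In every contractive game whose equilibria have no plateau, and under all separable discontinuous Hessian dynamics on a grid, the long-run mean of the gap tends to zero with the mesh, uniformly over initial states (Theorem~\ref{thm:mean}).

\item
Given the sequence of grids, in a Baire-generic two-player zero-sum game on sets without isolated points, the gap under the projection dynamics is small at \emph{all} large times (Theorem~\ref{thm:generic}).
In smooth contractive games with a nondegenerate equilibrium, it is of the order of the squared mesh on lattice grids (Theorem~\ref{thm:regular}).

\item
In \emph{any} continuous game, small-step projected gradient play from a diffuse initial state obeys an alternative.
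Either its mean gap vanishes, or its long-run frequencies have a density bounded below on some open set.
In contractive games whose equilibria have no plateau, only the first case can occur.
The number of steps needed does not grow along asymptotically equidistributed grids, and the result also holds with no grid at all (Theorem~\ref{thm:GP}).
\end{enumerate}

Two further results complete the picture.
First, the same inequality says that play which stays away from equilibrium must keep slightly dominated copies of its strategies alive.
In Section~\ref{sec:dominated} we show that, with four or more strategies, dominated strategies can survive under every discontinuous Riemannian dynamic, as \citet{MS18} conjectured for Hessian metrics.
Second, the damping is absent from reinforcement learning, and hence from the replicator dynamics.
In a zero-sum game with a unique equilibrium, these processes can stay almost as far from equilibrium as a pure state, however fine the grid (Section~\ref{sec:RL}).

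\subsubsection*{Related work}
Cycling in zero-sum games was established by \citet{AL84} for the replicator dynamics and by \citet{MPP18} for regularized learning.
Other rules do converge.
Among them are extragradient and optimistic methods \citep{Kor76,Pop80}, and the Brown--von Neumann--Nash dynamics, in finite games \citep{HS09} and in continuous ones \citep{HOR09}.
For mirror descent and Wasserstein--Fisher--Rao dynamics in continuous zero-sum games, \citet{HLC19} and \citet{DJMRB20} prove guarantees for time-averaged strategies.
Our results concern the unmodified gradient rule and the states it actually visits.
We know of no earlier global convergence result of this kind for generic continuous zero-sum games.
The closest antecedents are discussed in Section~\ref{sec:antecedents}.

\section{Population games and Riemannian dynamics}
\label{sec:prelims}

\subsection*{Notation}
We write $[a]_+=\max\{a,0\}$ and $\osc\varphi=\sup\varphi-\inf\varphi$.
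The integral of a function $\varphi$ against a measure $x$ is $\pair{\varphi}{x}$.
On a finite set this is the dot product, and $\one$ is the vector of ones.
A pairing of two profiles is summed over populations.

\subsection{Population games}

There are $N$ populations of unit mass.
Population $p$ has a compact metric space $\cS_p$ of strategies, and its state $x_p$ is a probability measure on $\cS_p$.
The set $\X$ of profiles $x=(x_1,\dots,x_N)$ carries the weak topology, so it is compact.
The payoff $v_p(\alpha;x)$ to strategy $\alpha\in\cS_p$ is jointly continuous.
It is also Lipschitz in $x$ for the total variation norm $\|\cdot\|_1$, uniformly in $\alpha$.
We write $v_p(x)$ for the function $v_p(\cdot;x)$, and call the game \emph{finite} if every $\cS_p$ is finite.

The \emph{Nash gap} is $\gap=\sum_p\gap_p$, where
\[
\gap_p(x)=\max v_p(x)-\pair{v_p(x)}{x_p}.
\]
It is continuous and nonnegative, and its zeros are the Nash equilibria.
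By compactness, states with a small gap are close to the set of equilibria.
The \emph{mean gap} of a trajectory is
\[
\limsup_{T\to\infty}\frac1T\int_0^T\gap(x(t))\,dt .
\]
A small mean gap says that the state itself is near equilibrium at most times.
It should not be confused with the gap of the time average, which can vanish along a large cycle.%
\footnote{In online learning, vanishing of the mean gap is called random-iterate convergence; see \citet{CFGKLLZ25}.}

\begin{example}[Contractive games]
A game is \emph{contractive} if $\pair{v(x)-v(x')}{x-x'}\le0$ for all $x,x'\in\X$.
The \emph{slack} at an equilibrium $\eq$ is $s_p=\max v_p(\eq)-v_p(\eq)\ge0$.
In a contractive game,
\begin{equation}
\label{eq:slack}
\pair{s}{x}=\pair{v(\eq)}{\eq-x}\le\pair{v(x)}{\eq-x}\qquad\text{for all }x\in\X .
\end{equation}
\end{example}

\begin{example}[Zero-sum games]
A continuous function $u$ on $\cS_1\times\cS_2$ defines a \emph{two-player zero-sum game}, with $v_1(\alpha;x)=\pair{u(\alpha,\cdot)}{x_2}$ and $v_2(\beta;x)=-\pair{u(\cdot,\beta)}{x_1}$.
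A \emph{symmetric zero-sum game} has $N=1$ and $v_1(\alpha;x)=\pair{u(\alpha,\cdot)}{x_1}$, with $u$ antisymmetric.
By a zero-sum game we mean either kind.
These games are contractive, and \eqref{eq:slack} holds with equality.
In the finite case $v(x)=Ax$ for an antisymmetric matrix $A$.
Moreover, there is then a \emph{strictly complementary} equilibrium: one at which every strategy has positive weight or positive slack \citep{GT56}.
\end{example}

\subsection{Discontinuous Hessian dynamics}

Consider a finite game.
For each $p$, let $h_p$ be a $C^3$ function on a neighborhood in $\R^{\cS_p}$ of the simplex, with positive definite Hessian $g_p=\hess h_p$.
The \emph{discontinuous Hessian dynamics} of \citet{MS18} are
\begin{equation}
\label{eq:HD}\tag{HD}
\dot x_p=\argmax_{z\in\TC(x_p)}\Big\{\pair{v_p(x)}{z}-\tfrac12 z^\top g_p(x_p)z\Big\}.
\end{equation}
Here $\TC(x_p)$ consists of the vectors $z$ with zero sum such that $z_\alpha\ge0$ whenever $x_{p\alpha}=0$.
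Taking $g_p=I$ gives the \emph{projection dynamics} of \citet{NZ97}.

A \emph{solution} is an absolutely continuous path $x\colon[0,\infty)\to\X$ that satisfies \eqref{eq:HD} almost everywhere.%
\footnote{See \citet[Proposition~6.1]{MS18} for existence and uniqueness. Our statements apply to every solution and do not use uniqueness.}
The maximum in \eqref{eq:HD} is nonnegative, so velocities are bounded and solutions are Lipschitz.
The optimality conditions of \eqref{eq:HD} say that, for some scalar $\mu_p$ and some vector $\ell_p$,
\begin{equation}
\label{eq:KKT}
g_p\dot x_p=v_p-\mu_p\one+\ell_p,\qquad
\ell_p\ge0,\qquad
\ell_{p\alpha}x_{p\alpha}=\ell_{p\alpha}\dot x_{p\alpha}=0 .
\end{equation}

Write $g^\sharp=g^{-1}$.
We call $g$ a \emph{substitution metric with margin} $\sigma\in(0,1]$ if, at every state,
\begin{equation}
\label{eq:subst}
g^\sharp_{\alpha\beta}\le0\ \text{ for }\alpha\ne\beta,
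\qquad
\sum\nolimits_\beta g^\sharp_{\alpha\beta}\ge\sigma g^\sharp_{\alpha\alpha}\ \text{ for all }\alpha .
\end{equation}

\begin{example}
\label{ex:metrics}
A \emph{separable} metric, for which $h(x)=\sum_\alpha h_\alpha(x_\alpha)$, is diagonal and has margin $1$.
For a nonseparable example, split the strategies into groups $G$ of size $m$ and let
\[
h(x)=\tfrac12\sum\nolimits_\alpha x_\alpha^2+\tfrac\theta2\sum\nolimits_G\Big(\sum\nolimits_{\alpha\in G}x_\alpha\Big)^2,\qquad\theta\ge0 .
\]
This is a quadratic analogue of the nested metrics of \citet{MS18}.
On each group $g^\sharp=I-\frac{\theta}{1+m\theta}\one\one^\top$, so the margin is $1/(1+(m-1)\theta)$.
\end{example}

A \emph{limit orbit} of a solution $x$ is a locally uniform limit of translates $x(t_k+\cdot)$ with $t_k\to\infty$.
By the Arzel\`a--Ascoli theorem, every such sequence of translates has a convergent subsequence.
The following standard fact is proved in Appendix~\ref{app:proofs}.

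\begin{lemma}
\label{lem:limit}
Every limit orbit of a solution of \eqref{eq:HD} is a solution of \eqref{eq:HD}.
\end{lemma}

\subsection{Antecedents}
\label{sec:antecedents}

It is known that the projection dynamics lose energy on the boundary.
In Rock-Paper-Scissors, large orbits shrink to the circle inscribed in the simplex and then cycle there; see \citet{SDL08} and \citet{MS18}.
\citet{NDIK25} use this boundary friction to obtain fast rates for the time averages of alternating gradient descent--ascent.
\citet{NIKD26} extend those rates to all matrix games and show by example that the iterates themselves need not converge.
Our contribution is a bound on the oscillation that the friction leaves behind, and the finding that this bound generically vanishes with the mesh.

The result closest in spirit is due to \citet{WC23}.
They show that partial curvature generically makes gradient methods converge \emph{locally} in min-max games.
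They apply this to mixed equilibria of continuous games, using methods that move both the weights and the positions of atoms.
Our dynamics move only weights, our conclusions are global, and payoffs need not be differentiable in the strategy.
\citet{AB25} separate projected gradient ascent from general no-regret learning in another way, through linear constraints on time-averaged play.

Slightly dominated copies of a strategy, known as \emph{feeble twins}, are the standard device for proving survival results \citep{BH06,SDL08,HS11}.
Here they serve to prove convergence.

\section{Extinction and equilibrium in finite games}
\label{sec:finite}

\subsection{The basic inequality}

For a nonempty finite set $E\subseteq\cS_p$, define the \emph{replacement loss}
\[
\rho_p(E,x)=\max_{\alpha\in\cS_p}v_p(\alpha;x)-\max_{\alpha\in E}v_p(\alpha;x),
\qquad
\rho_p(E)=\max_{x\in\X}\rho_p(E,x).
\]
This is what an optimizing agent gives up by being confined to $E$.
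Our first step is a maximum principle for the marginal cost of motion $y_p=g_p\dot x_p$.

\begin{lemma}
\label{lem:max}
Let $g_p$ be a substitution metric with margin $\sigma$.
Suppose that \eqref{eq:KKT} holds at $x$ and that $\dot x_{p\alpha}=0$ for all $\alpha\in E$.
Then
\[
\max v_p(x)-\mu_p\;\le\;\max y_p\;\le\;\rho_p(E,x)/\sigma .
\]
\end{lemma}

\begin{proof}
Drop the index $p$ and put $M=\max y$.
The first inequality holds because $\ell\ge0$.
The second is trivial if $M\le0$, so assume $M>0$.
Since $\dot x=g^\sharp y$, condition \eqref{eq:subst} gives
\begin{equation}
\label{eq:maxp}
\dot x_\alpha\ge g^\sharp_{\alpha\alpha}\,\big(y_\alpha-(1-\sigma)M\big)\qquad\text{for all }\alpha .
\end{equation}
If $y_\alpha=M$, then \eqref{eq:maxp} forces $\dot x_\alpha>0$, and so $\ell_\alpha=0$.
Hence $M=\max v-\mu$.
Now let $\alpha$ be a best strategy in $E$.
Then $y_\alpha\ge v(\alpha;x)-\mu=M-\rho(E,x)$ and $\dot x_\alpha=0$, so \eqref{eq:maxp} yields $0\ge\sigma M-\rho(E,x)$.
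\end{proof}

The next theorem places no restriction on the game.

\begin{theorem}
\label{thm:basic}
Let $x(t)$ solve \eqref{eq:HD} in a finite game, and let $g_p$ be a substitution metric with margin $\sigma$.
Suppose that $x_{p\alpha}(t)\to0$ for every $\alpha$ in a nonempty set $E$, and put $\rho=\limsup_{t\to\infty}\rho_p(E,x(t))$.
\begin{enumerate}
\item
We have
\[
\limsup_{T\to\infty}\frac1T\int_0^T\gap_p(x(t))\,dt\le\frac\rho\sigma .
\]
\item
If $g_p$ is separable, then $\limsup_{t\to\infty}\gap_p(x(t))\le\kappa k\rho$.
Here $k=|\cS_p\setminus E|$, and $\kappa$ is the ratio of the largest to the smallest diagonal entry of $g_p$ over the simplex.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi(x_p)=\pair{\nabla h_p(x_p)}{x_p}-h_p(x_p)$.
Along any solution, $\frac{d}{dt}\Psi=\pair{y_p}{x_p}$.
Pairing \eqref{eq:KKT} with $x_p$ gives $\pair{v_p}{x_p}=\mu_p+\pair{y_p}{x_p}$.
Therefore, almost everywhere,
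\begin{equation}
\label{eq:split}
\gap_p=(\max v_p-\mu_p)-\pair{y_p}{x_p}=(\max v_p-\mu_p)-\frac{d}{dt}\Psi .
\end{equation}

Let $z(t)$ be a limit orbit of $x(t)$.
It is a solution by Lemma~\ref{lem:limit}.
It never uses $E$, and $\rho_p(E,z(t))\le\rho$ for all $t$.
Lemma~\ref{lem:max} and \eqref{eq:split} thus give $\int_0^\tau\gap_p(z(t))\,dt\le\tau\rho/\sigma+\osc\Psi$ for every $\tau>0$.
Since this holds for all limit orbits,
\[
\limsup_{t\to\infty}\frac1\tau\int_t^{t+\tau}\gap_p(x(t'))\,dt'\le\frac\rho\sigma+\frac{\osc\Psi}{\tau}.
\]
Averaging over consecutive windows and then letting $\tau\to\infty$ proves (i).

For (ii), let $g_{\min}$ be the smallest diagonal entry.
Along a limit orbit, Lemma~\ref{lem:max} gives $\dot z_{p\beta}\le\rho/g_{\min}$ for all $\beta$.
Velocities sum to zero and vanish on $E$, so $-\dot z_{p\alpha}\le(k-1)\rho/g_{\min}$, and $-y_{p\alpha}\le\kappa(k-1)\rho$.
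By \eqref{eq:split}, $\gap_p(z(t))\le\rho+\kappa(k-1)\rho\le\kappa k\rho$ for almost all $t$, and so for all $t$ by continuity.
Every $\omega$-limit point of $x(t)$ is the initial point of a limit orbit, and (ii) follows.
\end{proof}

\subsection{Contractive games}

Call a strategy \emph{idle} if there is an equilibrium to which it is not a best reply.
Let $I_p$ be the set of idle strategies of population $p$.

\begin{proposition}
\label{prop:idle}
In a finite contractive game, the share of every idle strategy tends to zero along every solution of \eqref{eq:HD}.
\end{proposition}

\begin{proof}
Let $\eq$ be an equilibrium with slack $s$.
As in \citet{MS18}, we use the Bregman divergence $D(x)=h(\eq)-h(x)-\pair{\nabla h(x)}{\eq-x}\ge0$, where $h=\sum_ph_p$.
By \eqref{eq:KKT} and \eqref{eq:slack},
\begin{equation}
\label{eq:diss}
\frac{d}{dt}D=\pair{y}{x-\eq}=\pair{v(x)}{x-\eq}-\pair{\ell}{\eq}\le-\pair{s}{x}-\pair{\ell}{\eq}.
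\end{equation}
So $\pair{s}{x(t)}$ is integrable.
It is also Lipschitz, and therefore tends to zero.
\end{proof}

Thus, in a contractive game, Theorem~\ref{thm:basic} applies to every solution with $E=I_p$, provided that this set is nonempty.

\begin{example}[Feeble twins]
\label{ex:twins}
Take any finite contractive game.
Give each strategy $\alpha$ a twin $\alpha'$ that affects payoffs exactly as $\alpha$ does, but earns $\eps$ less.
The enlarged game is contractive, the twins are idle, and their replacement loss is $\eps$.
Under substitution metrics with margin $\sigma$, every orbit therefore has mean gap at most $N\eps/\sigma$.

This bound is sharp up to a factor of two.
Take standard Rock-Paper-Scissors with twins, and the nested metric of Example~\ref{ex:metrics} with groups $\{\alpha,\alpha'\}$, so that $\sigma=1/(1+\theta)$.
Assume $\eps/\sigma\le1/2$.
The rotation $\dot x_\alpha=\sigma v_\alpha$ of the three original strategies then has an orbit in the simplex whose payoffs are sinusoids of amplitude $\eps/\sigma$, with phases $2\pi/3$ apart.
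It satisfies \eqref{eq:KKT} with $\mu=0$, $\ell_\alpha=0$ and $\ell_{\alpha'}=\eps-\sigma v_\alpha\ge0$, and its gap is always at least $\eps/(2\sigma)$.
In particular, no bound in terms of $\rho$ alone holds for all Hessian metrics.
\end{example}

The factor $k$ in Theorem~\ref{thm:basic}(ii) may be large on a fine grid.
For the projection dynamics in zero-sum games it can usually be removed.
Given a set $Z$ of strategies that meets every population, let $\Phi_Z$ be the orthogonal projection onto the tangent space of the face of $\X$ spanned by $Z$.
The matrix $B_Z=\Phi_ZA\Phi_Z$ is antisymmetric.
Call the game \emph{nonresonant} if, for every $Z$, the distinct numbers $\nu>0$ such that $i\nu$ is an eigenvalue of $B_Z$ are linearly independent over $\mathbb{Q}$.

\begin{proposition}
\label{prop:nonres}
Consider a nonresonant finite zero-sum game with $I_p\ne\emptyset$.
Every solution of the projection dynamics satisfies
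\[
\limsup_{t\to\infty}\gap_p(x(t))\le2\rho_p(I_p).
\]
\end{proposition}

\begin{proof}
Let $\eq$ be a strictly complementary equilibrium with support $Z$, and let $z(t)$ be a limit orbit.
All strategies outside $Z$ are idle, so $z(t)$ is supported on $Z$.
The divergence $D$ is nonincreasing along $x(t)$, and hence constant along $z(t)$.
By \eqref{eq:diss}, the multiplier $\ell$ of $z(t)$ vanishes on $Z$ at almost all times.
Apply $\Phi_Z$ to \eqref{eq:KKT} and use $\Phi_ZA\eq=0$ to get
\[
\dot z=B_Z(z-\eq).
\]
So $\dot z(t+\tau)=e^{\tau B_Z}\dot z(t)$, and $\dot z(t)$ lies in the range of $B_Z$.

By Kronecker's theorem, a ray whose direction has rationally independent coordinates is dense in the torus.
Hence there are times $\tau_j\ge0$ such that $e^{\tau_jB_Z}\to-I$ on the range of $B_Z$, and then $\dot z(t+\tau_j)\to-\dot z(t)$.
Lemma~\ref{lem:max} gives $\dot z_{p\alpha}\le\rho_p(I_p)$ at all times, so $-\dot z_{p\alpha}\le\rho_p(I_p)$ as well.
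Each of the two terms in \eqref{eq:split} is thus at most $\rho_p(I_p)$.
\end{proof}

\section{Games with a continuum of strategies}
\label{sec:grids}

We now return to compact strategy sets.
Let $\omega(r)$ be the supremum of $|v_p(\alpha;x)-v_p(\beta;x)|$ over all $p$, all $x$, and all $\alpha,\beta$ at distance at most $r$.
By uniform continuity, $\omega(r)\to0$ as $r\to0$.

\subsection{Plateaus}

A state $x$ has a \emph{plateau} if, for some $p$, the maximizers of $v_p(x)$ contain a nonempty open subset of $\cS_p$.

In the next statement, $\mathcal U$ denotes one of the following Banach spaces of two-player zero-sum games: either $C(\cS_1\times\cS_2)$, or $C^m(\cS_1\times\cS_2)$ with $1\le m<\infty$ when the strategy sets are cubes.
A set is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{proposition}
\label{prop:plateau}
Suppose that no $\cS_p$ has an isolated point.
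\begin{enumerate}
\item
For every game $v$, there is a residual set of cost functions $c\in\prod_pC(\cS_p)$ such that no state has a plateau in the game $v-c$.
\item
For a residual set of $u\in\mathcal U$, no state has a plateau.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $p$ and a nonempty set $U$ from a countable base of $\cS_p$.
Since $U$ is infinite, the closed subspace $\mathcal C_U\subset C(\cS_p)$ of functions that are constant on $U$ has infinite codimension.
The set $\mathcal K=\{v_p(x):x\in\X\}$ is compact.
If $v_p(x)-c_p$ is constant on $U$ for some $x$, then $c_p\in\mathcal K+\mathcal C_U$.
This sum is the preimage, under the open quotient map, of a compact subset of an infinite-dimensional Banach space.
It is therefore closed and nowhere dense.
A countable union over $p$ and $U$ proves (i).

For (ii), consider the set of $u$ for which $v_p(x)$ is constant on $U$ for some $x$.
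It is closed because $\X$ is compact.
By the argument above, we can leave it by adding to $u$ an arbitrarily small function of player $p$'s strategy, so it is nowhere dense.
In the $C^m$ case, that argument is run in $C^m(\cS_p)$.
There $\mathcal K$ is again compact, since $x\mapsto v_p(x)$ is continuous into $C^m(\cS_p)$.
\end{proof}

Subtracting costs preserves contractivity, so every contractive game on such sets is arbitrarily close to a contractive game without plateaus.
The condition is also easy to check directly.

\begin{example}[Polynomial games]
\label{ex:poly}
Let $u$ be a polynomial on a product of cubes.
Then $v_p(x)$ is a polynomial, so a plateau makes player $p$ indifferent among all strategies.
If each player has a strictly dominated strategy, there are no plateaus.
For instance, let
\[
u(\alpha,\beta)=\alpha\beta-(\alpha^2-1)^2+(\beta^2-1)^2\qquad\text{on }[-2,2]^2 .
\]
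In the unique equilibrium each player mixes equally between $-1$ and $1$, and these are the only best replies.
On these four points the game is Matching Pennies.
\end{example}

\subsection{Convergence on fine grids}

Fix finite sets $\cA_p^n\subset\cS_p$ whose \emph{mesh} $\max_p\max_{\alpha\in\cS_p}\operatorname{dist}(\alpha,\cA^n_p)$ tends to zero.
The grids need not be nested or evenly spaced.
We run \eqref{eq:HD} in the restriction of the game to the $n$-th grid, and let $I^n_p$ be the set of idle strategies of that restriction.

Gaps and replacement losses are always measured in the \emph{original} game.
The replacement loss of $I^n_p$ within the grid is at most $\rho_p(I^n_p,x)$, and so is the amount by which $\gap_p(x)$ exceeds the gap within the grid.
The bounds of Section~\ref{sec:finite} therefore hold with the constants $1/\sigma$, $\kappa k$ and $2$ each increased by one.

\begin{lemma}
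\label{lem:dense}
If no equilibrium has a plateau, then $I^n_p\ne\emptyset$ for large $n$, and $\rho_p(I^n_p)\to0$.
\end{lemma}

\begin{proof}
It suffices to show that, for each $r>0$ and all large $n$, every ball of radius $r$ in $\cS_p$ meets $I_p^n$, for then $\rho_p(I^n_p)\le\omega(r)$.
Suppose instead that, along a subsequence, the ball $B(\alpha_n,r)$ misses $I^n_p$.
Let $x^n$ be an equilibrium of the $n$-th restriction.
Passing to a further subsequence, $\alpha_n\to\alpha$ and $x^n\to\eq$.
Since the mesh vanishes, $\gap(x^n)\to0$, so $\eq$ is an equilibrium.

Every $\beta\in B(\alpha,r/2)$ is a limit of grid points $\beta_n\in B(\alpha_n,r)$.
These points are not idle, so they are best replies to $x^n$ within the grid.
In the limit, $\beta$ is a best reply to $\eq$.
Hence $\eq$ has a plateau, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:mean}
Consider a contractive game in which no equilibrium has a plateau.
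There are numbers $\eps_n\to0$ such that every solution of \eqref{eq:HD} on the $n$-th grid, under any substitution metrics with margin $\sigma$, has mean gap at most $\eps_n/\sigma$.
\end{theorem}

\begin{proof}
Restrictions of a contractive game are contractive.
For large $n$, Proposition~\ref{prop:idle} and Theorem~\ref{thm:basic}(i) bound the mean gap by $(1+1/\sigma)\sum_p\rho_p(I^n_p)$.
Now apply Lemma~\ref{lem:dense}.
\end{proof}

In generic zero-sum games, no averaging over time is needed.

\begin{theorem}
\label{thm:generic}
Suppose that $\cS_1$ and $\cS_2$ have no isolated points, and fix the sequence of grids.
For every $u$ in a residual subset of $\mathcal U$, there are numbers $\eps_n\to0$ such that every solution of the projection dynamics on the $n$-th grid satisfies
\[
\limsup_{t\to\infty}\gap(x(t))\le\eps_n .
\]
\end{theorem}

\begin{proof}
We first show that, for a residual set of $u$, all the restrictions are nonresonant.
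Fix $n$ and nonempty sets $Z_p\subseteq\cA^n_p$.
If one of them is a singleton, then $B_Z=0$.
Otherwise, the positive frequencies of $B_Z$ are the positive singular values of a matrix $M(u)$ of size $(|Z_1|-1)\times(|Z_2|-1)$.
This matrix represents $u$ on the tangent spaces of the two faces, in orthonormal bases.

Let $\nu_1\ge\dots\ge\nu_r$ be all the singular values of a matrix of this size, and fix a nonzero vector $a\in\mathbb Z^r$.
The set of matrices with $\sum_ja_j\nu_j=0$ is closed.
It has empty interior, as one sees by perturbing the diagonal factor in a singular value decomposition.
The map $u\mapsto M(u)$ is continuous, linear and onto, hence open, so the preimage of this set is nowhere dense.
There are countably many choices of $n$, $Z$ and $a$, which proves the claim.

Intersect this residual set with that of Proposition~\ref{prop:plateau}(ii).
For $u$ in the intersection and large $n$, Proposition~\ref{prop:nonres} gives the bound $3\sum_p\rho_p(I^n_p)$, which tends to zero by Lemma~\ref{lem:dense}.
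\end{proof}

For smooth games, we can replace genericity with an explicit condition, allow state-dependent metrics, and quantify the error.
Call a game on cubes \emph{nondegenerate} if it satisfies three conditions: each map $x\mapsto v_p(x)$ is continuous into $C^2(\cS_p)$; the equilibrium $\eq$ is unique; and every maximizer of $v_p(\eq)$ is an interior point with negative definite Hessian.
The explicit game in Example~\ref{ex:poly} is nondegenerate.

\begin{theorem}
\label{thm:regular}
Consider a nondegenerate contractive game with $\cS_p=[0,1]^d$, and the grids $\{0,1/n,\dots,1\}^d$.
There is a constant $C$ such that, for all large $n$, every solution of \eqref{eq:HD} under separable metrics with diagonal ratio at most $\kappa$ satisfies
\[
\limsup_{t\to\infty}\gap(x(t))\le C\kappa/n^2 .
\]
\end{theorem}

\begin{proof}
The maximizers of $v_p(\eq)$ are isolated, so there are finitely many, say $J_p$.
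Choose small open balls around them, inside the cube, and a neighborhood $\mathcal O$ of $\eq$, with the following properties.
For $x\in\mathcal O$, the function $v_p(x)$ is strictly concave on each ball, and outside the balls it falls short of its maximum by a fixed positive amount.

Equilibria $x^n$ of the restrictions converge to $\eq$, by uniqueness.
For large $n$, all best replies to $x^n$ within the grid thus lie in the balls.
By strict concavity, two of them in the same ball cannot have a grid point as their midpoint.
So each ball contains at most $2^d$ of them, one for each parity pattern of the coordinates.
Hence at most $k=2^d\max_pJ_p$ strategies of each population are not idle.
It follows that every point of the cube is within $O(1/n)$ of an idle strategy.

Consequently $\rho_p(I^n_p,x)=O(1/n)$ for all $x$.
For $x\in\mathcal O$, the maximizers of $v_p(x)$ are interior critical points, so $\rho_p(I^n_p,x)=O(1/n^2)$.
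The constants here depend only on the game.

Let $\delta>0$ be such that $\gap\ge\delta$ outside $\mathcal O$, and let $z(t)$ be a limit orbit.
For large $n$, Theorem~\ref{thm:mean} shows that $z(t)$ has mean gap below $\delta$, so it visits $\mathcal O$.
The proof of Theorem~\ref{thm:basic}(ii) is pointwise in time, and gives
\[
\gap_p(z(t))\le(1+\kappa k)\,\rho_p(I^n_p,z(t)).
\]
So every $\omega$-limit point of $x(t)$ in $\mathcal O$ has gap at most $C'\kappa/n^2$, for a constant $C'$, and there is at least one such point.
If $C'\kappa/n^2<\delta$, then the $\omega$-limit set, being connected, lies entirely in $\mathcal O$, and the bound holds with $C'$.
Otherwise it holds trivially with $C=C'\max\gap/\delta$.
\end{proof}

The hypothesis on plateaus cannot be dropped from Theorem~\ref{thm:mean}.

\begin{example}
\label{ex:sin}
Consider the symmetric zero-sum game $u(\alpha,\beta)=\sin(\alpha-\beta)$ on the circle.
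Every strategy is a best reply to the uniform distribution.
On $n\ge3$ equally spaced points, the path
\[
x_\alpha(t)=\tfrac1n\big(1+\tfrac12\cos(\alpha-nt/2)\big)
\]
has payoffs $v(\alpha;x(t))=\frac14\sin(\alpha-nt/2)=\dot x_\alpha(t)$.
It therefore solves the projection dynamics, and its gap is $1/4$ for every $n$ and $t$.
\end{example}

\begin{remark}
We do not claim exact convergence on a fixed grid.
If $B_Z\ne0$ for the support $Z$ of a strictly complementary equilibrium, then small rotations within that face are solutions of the projection dynamics.
The theorems say that the room left for such rotations disappears with the mesh.
\end{remark}

\section{Gradient play in discrete time}
\label{sec:discrete}

So far, time has been sent to infinity before the grid is refined.
We now show that the damping acts on a time scale that does not depend on the grid, and that it withstands discrete steps.

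Fix a reference probability measure $\lambda_p$ on each $\cS_p$, and consider states $x_p=f_p\lambda_p$ with continuous densities $f_p\ge0$.
\emph{Projected gradient play} with step $\gamma>0$ is the recursion
\begin{equation}
\label{eq:GP}\tag{GP}
f^{t+1}_p=[f^t_p+\gamma w^t_p]_+,\qquad w^t_p=v_p(x^t)-\mu^t_p,
\end{equation}
where $\mu_p^t$ is chosen so that $\pair{f^{t+1}_p}{\lambda_p}=1$.
This integral is continuous in $\mu^t_p$ and strictly decreasing while positive.
Hence $\mu^t_p$ is unique, and it lies between the minimum and the maximum of $v_p(x^t)$.

If $\lambda_p$ is uniform on $n$ grid points, \eqref{eq:GP} is ordinary simultaneous projected gradient ascent on the simplex, with step $\gamma/n$.
The values of $f^t_p$ off the grid are then only a bookkeeping device.
If $\lambda_p$ has full support, \eqref{eq:GP} is projected gradient ascent in $L^2(\lambda_p)$, and no discretization is involved.

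Rescaling payoffs and steps, we may assume that for some $L\ge1$,
\[
\osc v_p(x)\le1,\qquad
\osc\big(v_p(x)-v_p(x')\big)\le L\max\nolimits_{p'}\|x_{p'}-x'_{p'}\|_1 .
\]
Then $|w^t_p|\le1$.
We write $\|\cdot\|$ for the norm of $L^2(\lambda_p)$, and put $\bar f_p=T^{-1}\sum_{t=1}^Tf^t_p$ and $\bar x_p=\bar f_p\lambda_p$.

For any $q\ge0$ in $L^2(\lambda_p)$, we have $\|f_p^{t+1}-q\|\le\|f^t_p+\gamma w^t_p-q\|$.
Squaring and summing gives the regret bound of \citet{Zin03}:
\begin{equation}
\label{eq:regret}
\frac1T\sum_{t=0}^{T-1}\pair{w^t_p}{q\lambda_p-x^t_p}\le\frac{\|f^0_p-q\|^2}{2\gamma T}+\frac\gamma2 .
\end{equation}

The next estimate is a quantitative form of Theorem~\ref{thm:basic}.
It rests on the fact that the threshold $\mu_p^t$ can rise abruptly but can fall only slowly.
A strategy that is well above the threshold must therefore have been growing for some time.%
\footnote{The resulting bound \eqref{eq:glaeser} is a one-sided version of the classical inequality $|\varphi'|^2\le2\varphi\sup|\varphi''|$ for nonnegative functions \citep{Gla63}.}

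\begin{proposition}
\label{prop:GP}
In any game, for every nonempty finite set $E\subseteq\cS_p$ and every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\gap_p(x^t)
\le\rho_p(E)+\Big(2L\sum_{\alpha\in E}\bar f_p(\alpha)\Big)^{1/2}+\frac{1+\|f^0_p\|^2}{\gamma T}+\frac\gamma2 .
\]
\end{proposition}

\begin{proof}
Drop the index $p$, and write $v^t=v_p(x^t)$.
Each population moves by at most $\gamma$ in total variation per step, so $\osc(v^{t+1}-v^t)\le L\gamma$.

The function $\tau\mapsto\pair{[f^t+\tau w^t]_+}{\lambda}$ is convex and equals $1$ at $\tau=0$ and $\tau=\gamma$.
It is therefore at least $1$ at $\tau=2\gamma$.
Also, $[f^t+2\gamma w^t]_+=[f^{t+1}+\gamma w^t]_+$.
Put $\mu'=\mu^t+\min(v^{t+1}-v^t)$.
Then $v^{t+1}-\mu'\ge w^t$, so
\[
\pair{[f^{t+1}+\gamma(v^{t+1}-\mu')]_+}{\lambda}\ge1 .
\]
It follows that $\mu^{t+1}\ge\mu'$, and hence that $w^{t+1}\le w^t+L\gamma$ everywhere.

Now let $t\ge\lfloor1/\gamma\rfloor$, and suppose that $a=w^t(\alpha)>0$.
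Then $J=\lfloor a/(L\gamma)\rfloor\le t$.
Since $f^{j+1}\ge f^j+\gamma w^j$ for all $j$,
\begin{equation}
\label{eq:glaeser}
f^{t+1}(\alpha)\ge\gamma\sum_{j=0}^Jw^{t-j}(\alpha)\ge\gamma\sum_{j=0}^J(a-jL\gamma)\ge\int_0^{a/L}(a-L\tau)\,d\tau=\frac{a^2}{2L}.
\end{equation}
For these $t$, we thus have $\max w^t\le\rho(E)+(2L\sum_{\alpha\in E}f^{t+1}(\alpha))^{1/2}$.
There are at most $1/\gamma$ earlier times, and at those $\max w^t\le1$.

Finally, $\gap_p(x^t)=\max w^t-\pair{w^t}{x^t_p}$.
Average the first term using Jensen's inequality, and the second using \eqref{eq:regret} with $q=0$.
\end{proof}

Let each $\lambda_p$ now have full support.
Say that $x_p$ has a \emph{patch} if $x_p\ge c\lambda_p$ on some nonempty open set, for some $c>0$.
A measure that is singular with respect to $\lambda_p$ has no patch.
If a component of an equilibrium has a patch, then the equilibrium has a plateau.

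\begin{theorem}
\label{thm:GP}
Consider a sequence of runs of \eqref{eq:GP} in a fixed game, with steps $\gamma_k\to0$ and horizons $T_k$ such that $\gamma_kT_k\to\infty$.
Assume that the reference measures $\lambda^k_p$ converge weakly to measures $\lambda_p$ of full support, and that the initial densities are bounded in $L^2(\lambda^k_p)$.
\begin{enumerate}
\item
If no limit point of the time averages $\bar x^k_p$ has a patch, then
\begin{equation}
\label{eq:GPconv}
\frac1{T_k}\sum_{t=0}^{T_k-1}\gap_p(x^{k,t})\to0 .
\end{equation}
\item
If the game is contractive and no component of an equilibrium has a patch, then \eqref{eq:GPconv} holds for every $p$.
In particular, it holds if no equilibrium has a plateau.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix $r>0$ and cover $\cS_p$ by finitely many open balls of radius $r$.
We claim that $\inf_U\bar f^k_p\to0$ for each of these balls $U$.
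Otherwise, $\bar x^k_p\ge c\lambda^k_p$ on $U$ along a subsequence, for some $c>0$.
Testing against nonnegative continuous functions supported in $U$ shows that any limit point of this subsequence has a patch, which proves the claim.

We can thus form sets $E_k$, with one point in each ball, such that $\sum_{\alpha\in E_k}\bar f^k_p(\alpha)\to0$.
Since $\rho_p(E_k)\le\omega(2r)$, Proposition~\ref{prop:GP} bounds the upper limit in \eqref{eq:GPconv} by $\omega(2r)$.
Now let $r\to0$.

For (ii), it suffices to show that every limit point $\bar x$ of $\bar x^k$ is an equilibrium.
This is the usual argument of \citet{Min62}.
Let $z\in\X$ have components $z_p=q_p\lambda_p$ with $q_p$ continuous, and put $z^k_p=q_p\lambda^k_p/\pair{q_p}{\lambda^k_p}$, so that $z^k\to z$.
Contractivity gives
\[
\pair{v(z^k)}{z^k-x^{k,t}}\le\pair{v(x^{k,t})}{z^k-x^{k,t}} .
\]
Average over $t$, apply \eqref{eq:regret}, and pass to the limit to get $\pair{v(z)}{z-\bar x}\le0$.
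States $z$ of this form are dense in $\X$, so the inequality holds for all $z$.
Taking $z=\bar x+\tau(x'-\bar x)$ and letting $\tau\downarrow0$ yields $\pair{v(\bar x)}{x'-\bar x}\le0$ for all $x'\in\X$.
\end{proof}

The theorem requires no relation between the fineness of $\lambda^k$ and the step or the horizon, and it allows $\lambda^k=\lambda$.
A growth condition on the slack gives a polynomial rate, which we have not tried to optimize.

\begin{corollary}
Consider a contractive game with $\cS_p=[0,1]^d$ and payoffs that are uniformly Lipschitz in the strategy.
Suppose that the slack at some equilibrium satisfies $\int_Ks_p\,d\alpha\ge cr^\xi$ for every $p$ and every subcube $K$ of side $r$, where $c,\xi>0$.
Let $\lambda_p$ be Lebesgue measure, $f^0_p=1$ and $\gamma=T^{-1/(d+2)}$.
Then
\[
\frac1T\sum_{t=0}^{T-1}\gap(x^t)=O\big(T^{-1/((d+2)(\xi+2))}\big).
\]
\end{corollary}

\begin{proof}
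Partition the cube into cells of side $1/\lceil1/\gamma\rceil$, and spread the equilibrium mass of each cell uniformly over it.
This gives densities $q_p$ with $\|q_p\|^2=O(\gamma^{-d})$, and it changes the integral of any payoff function by $O(\gamma)$.
By \eqref{eq:slack} and \eqref{eq:regret}, $\pair{s}{\bar x}=O(\gamma)$.

Next, partition the cube into cells of side $r$, and let $E$ contain a minimizer of $\bar f_p$ on each closed cell.
Then $\rho_p(E)=O(r)$ and $cr^\xi\sum_{\alpha\in E}\bar f_p(\alpha)\le\pair{s}{\bar x}$.
Apply Proposition~\ref{prop:GP} with $r$ of order $\gamma^{1/(\xi+2)}$.
\end{proof}

\begin{remark}
The results of this section bound the mean gap of the iterates.
We have not shown that the last iterate of \eqref{eq:GP} is close to equilibrium.
\end{remark}

\section{Dominated strategies}
\label{sec:dominated}

Theorem~\ref{thm:basic} can also be read in the other direction.
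Add feeble twins with handicap $\eps$ to an arbitrary finite game, and use substitution metrics with margin $\sigma$.
Then every orbit whose mean gap exceeds $N\eps/\sigma$ must keep a strictly dominated strategy alive.
Damping in contractive games and survival in other games are thus two consequences of one inequality.

\citet{SDL08} proved survival for the projection dynamics.
\citet[Section~7.4]{MS18} conjectured that it occurs under all discontinuous Hessian dynamics.
This is true, and it requires neither \eqref{eq:subst} nor the Hessian property.

\begin{theorem}
\label{thm:survival}
Consider one population with at least four strategies.
Let $g$ be any $C^1$ field of symmetric positive definite matrices on the closed simplex, and define the dynamics by the formula \eqref{eq:HD}.
Then there are a game in which a strategy $\alpha$ is strictly dominated by another pure strategy, a number $\eta>0$, and a nonempty open set of interior initial states from which $\limsup_{t\to\infty}x_\alpha(t)\ge\eta$.
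\end{theorem}

The proof, in Appendix~\ref{app:proofs}, builds a small cycle that slides along the facet $x_\alpha=0$ and lifts off it once per revolution.
The game has nonlinear payoffs, and the share $\eta$ depends on $g$ and may be small.

\section{Comparison with reinforcement learning}
\label{sec:RL}

Under reinforcement learning, each population accumulates its payoffs in a score vector and plays a regularized best reply to the scores \citep{MS16}.
Consider a finite zero-sum game.
Let $Y$ be the tangent space of $\X$, and let $\Phi$ be the orthogonal projection onto $Y$.
The process is
\begin{equation}
\label{eq:RL}\tag{RL}
\dot y=\Phi Ax,\qquad x_p=Q_p(y_p)=\argmax_{x'_p}\{\pair{y_p}{x'_p}-h_p(x'_p)\},
\end{equation}
where $y\in Y$ now denotes the scores, and each $h_p$ is continuous and strongly convex on the simplex.

For smooth $h_p$, \eqref{eq:RL} agrees with the Hessian dynamics of $h$ at interior states \citep[Section~8]{MS18}.
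Entropy gives the replicator dynamics.
The squared Euclidean norm gives a process that differs from the projection dynamics only on the boundary.
That difference is decisive.
Under \eqref{eq:RL}, an idle strategy builds up a growing score deficit, so it stays out even at times when it would pay to enter.

\begin{proposition}
\label{prop:RL}
Consider a finite zero-sum game with a unique equilibrium, and let $\Gamma$ be the smallest gap of a pure state.
Draw $y(0)$ uniformly from the ball of radius $R\ge1$ in $Y$.
For every $\eps>0$, there is a constant $C$, independent of $R$ and $t$, such that
\[
\mathbb P\big(\gap(x(t))<\Gamma-\eps\big)\le C/R\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{proof}
We combine two tools used by \citet{MPP18}: preservation of volume and the Fenchel coupling.
The choice map $Q=\nabla h^\ast$ is Lipschitz, with a symmetric derivative almost everywhere.
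Since $\Phi A\Phi$ is antisymmetric, the vector field in \eqref{eq:RL} has zero divergence, and its flow preserves volume.

Let $\eq$ be the equilibrium and $Z$ its support; it is strictly complementary.
The function $F(y)=h^\ast(y)-\pair{y}{\eq}$ satisfies $\dot F=\pair{Ax}{x-\eq}=-\pair{s}{x}$.
It differs by a bounded amount from $\sum_{p,\alpha}\eq_{p\alpha}(\max y_p-y_{p\alpha})\ge0$.
Hence $\int_0^\infty\pair{s}{x}\,dt$ and $\Phi_Zy(t)$ are both $O(R)$, uniformly in $t$.

Put $\zeta(t)=\int_0^t(x-\eq)\,dt'\in Y$, so that
\[
y(t)=y(0)+t\,\Phi A\eq+\Phi A\zeta(t).
\]
The preceding bounds show that $\Phi_ZA\zeta(t)$ and the coordinates of $\zeta(t)$ outside $Z$ are $O(R)$.
These quantities depend linearly and injectively on $\zeta\in Y$.
Indeed, if they all vanished for some $\zeta\ne0$, then $\eq+\tau\zeta$ would be a second equilibrium for small $\tau$.
So $\zeta(t)=O(R)$, and $y(t)$ lies in a ball of radius $O(R)$ centered at $t\,\Phi A\eq$.

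If the highest score in population $p$ exceeds all the others by at least $W$, then $Q_p$ puts weight at least $1-(\osc h_p)/W$ on one strategy.
Therefore the scores at which the gap is below $\Gamma-\eps$ lie in finitely many slabs of fixed width.
These slabs meet any ball of radius $O(R)$ in volume $O(R^{\dim Y-1})$.
Preservation of volume completes the proof.
\end{proof}

By Fatou's lemma, \eqref{eq:RL} has orbits whose mean gap is at least $\Gamma-\eps$, for any $\eps>0$.
If a continuous zero-sum game has no pure equilibrium, then $\Gamma$ stays bounded away from zero on fine grids, by compactness.
So the conclusions of Section~\ref{sec:grids} fail for \eqref{eq:RL} whenever the restrictions of such a game have unique equilibria.

\appendix

\section{Additional proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
By \eqref{eq:KKT}, every solution satisfies
\begin{equation}
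\label{eq:VI}
\pair{v_p(x)-g_p(x_p)\dot x_p}{e_\alpha-x_p}=-\ell_{p\alpha}\le0
\end{equation}
almost everywhere, for each vertex $e_\alpha$ of the simplex.
Suppose that translates of a solution converge locally uniformly to $z$.
Their derivatives are bounded, so they converge weakly to $\dot z$ on bounded intervals.
The left side of \eqref{eq:VI} is affine in the derivative, with coefficients that converge uniformly on such intervals.
It is therefore nonpositive along $z$ as well.

Put $\mu_p=\pair{v_p(z)-g_p\dot z_p}{z_p}$ and $\ell_p=\mu_p\one-v_p(z)+g_p\dot z_p$.
Then $\ell_p\ge0$ and $\pair{\ell_p}{z_p}=0$.
Moreover, $\dot z_{p\alpha}=0$ almost everywhere on the set of times where $z_{p\alpha}=0$.
Thus $\dot z_p\in\TC(z_p)$ and \eqref{eq:KKT} holds almost everywhere.
These conditions are sufficient for optimality in \eqref{eq:HD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:survival}]
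Number the strategies $1,\dots,n$, and fix $\hat x$ in the relative interior of the facet $\mathcal F=\{x_1=0\}$.
Use the scalar product $g(\hat x)$ on the tangent space of the simplex, and let $\mathbf n$ be the inward unit normal to $\mathcal F$, so that $\mathbf n_1>0$.
The vectors $e_2-e_1$ and $e_3-e_1$ cannot both be parallel to $\mathbf n$, so assume that the first is not.
Its first coordinate is negative, and therefore
\[
e_2-e_1=a(c\,b_1-\mathbf n)
\]
for some $a,c>0$ and some unit vector $b_1$ tangent to $\mathcal F$.
Extend $b_1$ to an orthonormal basis $b_1,\dots,b_{n-2}$ of the tangent space of $\mathcal F$; note that $n-2\ge2$.

For small $\delta>0$, introduce coordinates $(z,r)$ by
\[
x=\hat x+\delta\Big(\sum\nolimits_jz_jb_j+r\,\mathbf n\Big).
\]
On the convex set $K=\{|z|\le2,\ 0\le r\le1+4c\}$, all shares other than $x_1=\delta\mathbf n_1r$ are positive.
Below, $o(1)$ refers to $\delta\to0$ and is uniform on $K$.

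\smallskip
\emph{The game.}
Write $(z_1,z_2)=\varrho(\cos\vartheta,\sin\vartheta)$, and define
\begin{align*}
V(z)&=\big({-z_2}+(1-\varrho^2)z_1,\ z_1+(1-\varrho^2)z_2,\ -z_3,\dots,-z_{n-2}\big),\\
H(z)&=c\big(V_1(z)-\tfrac12\big).
\end{align*}
On $K$, let $v(x)=g(x)W(x)$, where $W=\delta(\sum_jV_jb_j+H\mathbf n)$.
Then the payoff advantage of strategy $2$ over strategy $1$ is
\[
(e_2-e_1)^\top g(x)W=\delta\big(a(cV_1-H)+o(1)\big)=\delta\big(ac/2+o(1)\big),
\]
which is positive for small $\delta$.
Extend $v$ to the simplex by composing it with the nearest-point projection onto $K$.
The extension is Lipschitz, and strategy $2$ strictly dominates strategy $1$.

\smallskip
\emph{The dynamics.}
On $K$, the velocity is the $g(x)$-projection of $W$ onto the tangent cone.
Where $r>0$, this gives $\dot z=V$ and $\dot r=H$.
Where $r=0$, the projection adds $\delta[-H]_+$ times the $g(x)$-normal to $\mathcal F$ with first coordinate $\mathbf n_1$.
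That normal equals $\mathbf n+o(1)$.
So throughout $K$,
\[
\dot z=V(z)+o(1),\qquad\dot r\ge H(z).
\]

Let $\mathcal T$ be the tube where $|\varrho-1|\le0.01$ and $|(z_3,\dots,z_{n-2})|\le0.01$.
The field $V$ points strictly inward on its boundary.
Start with $z$ in the interior of $\mathcal T$ and $0<r<1$.
For small $\delta$, as long as the orbit is in $K$, it has $z\in\mathcal T$ and $\dot\vartheta\in[\frac12,2]$.
On any time interval where $r>0$, we have $\frac{d}{dt}(r-cz_1)=-c/2$, so $r$ never exceeds $1+3c$.
Hence the orbit never leaves $K$.

On the sector of $\mathcal T$ where $\sin\vartheta\le-0.9$, we have $V_1\ge3/4$, and so $\dot r\ge c/4$.
The sector has angular width greater than $0.8$, so each passage through it lasts at least $0.4$ units of time.
Thus $r\ge c/10$ once in every revolution, and the theorem holds with $\alpha=1$ and $\eta=\delta\mathbf n_1c/10$.
\end{proof}

\end{document}
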